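# Sharp Differential Privacy Bounds for Populations in Routing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Published travel times carry information about where drivers begin and end their trips. Dong, Krichene, Bayen, and Sastry studied this leakage in a routing game whose populations learn by mirror descent from noisy path costs, and stated a privacy bound that grows linearly in the number $T$ of rounds. We show that the worst-case privacy of these dynamics is governed by one constant of the learning rule, which we call its gain. For all learning rates, the Gaussian privacy parameter is bounded in proportion to the gain times $\sqrt T$, and for no rule can the gain be replaced by a smaller constant. The gain is exactly $\sqrt5$ for projected gradient descent and $(\ln m)/\sqrt8+O(1)$ for Hedge on $m$ paths. It is finite for all smooth separable regularizers, and for all quadratic regularizers that do not couple origin-destination pairs. It can also be infinite, and we give a game in which the earlier bound fails. Finally, we find the optimal order of the trade-off between privacy and convergence for this mechanism.

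## I. Introduction

Navigation services route large groups of vehicles in response to public measurements of congestion. These measurements depend in turn on how much traffic each service carries between each origin and destination. An observer who records them for long enough may therefore learn about a service's customers, and it is useful to know how long this takes.

Dong, Krichene, Bayen, and Sastry [1] gave a model for this question. Each population has a private vector of origin-destination masses. In each round the path costs are published with Gaussian noise, and each population revises its routes by a mirror descent step. The main theorem of [1] asserts that $T$ rounds are $(\epsilon,\delta)$-differentially private, with $\epsilon$ at least linear in $T$.

The difficulty in this model is that populations have memory. A population's route distribution is hidden, and it depends on the private masses through every earlier update. The analysis in [1] holds this distribution fixed. The standard repair sums the effects of the earlier updates, so its sensitivity bound grows with the sum of the learning rates. For rates $t^{-\alpha}$ with $\alpha<1$, even optimal composition then gives a Gaussian privacy parameter of order $T^{3/2-\alpha}$.

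Our main contribution is to show that, for the usual learning rules, these effects do not accumulate. The sensitivity of the flows is bounded uniformly over the horizon, the learning rates, the masses, and the published history. For projected gradient descent we obtain $\mu$-Gaussian differential privacy with
$$\mu=\frac{\Lambda Ic}{\sigma}\sqrt{5T-4}.$$
Here $\Lambda$ is a Lipschitz constant of the network, $I$ is the number of origin-destination pairs, $c$ is the protected change of mass, and $\sigma$ is the noise level. This expression cannot be improved for any $T$. For a general mirror descent rule we identify the optimal constant in front of $\sqrt T$. Some condition on the rule is unavoidable, since the theorem of [1] is false in its stated generality.

Section II discusses earlier work and collects the privacy tools we need. Section III describes the game. Section IV bounds the sensitivity of the dynamics. Section V contains the privacy theorem, the matching lower bounds, and the consequences for convergence. Section VI evaluates the bounds on an example, and Section VII concludes.

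## II. Differential privacy

### A. Previous work

Square-root growth of the privacy loss under composition is well known [2], and Gaussian differential privacy [3] gives its exact form for Gaussian noise. These results take the sensitivity of each round as an input. Our work supplies that input.

Several papers design private algorithms that compute equilibria or optimal flows through a trusted mediator [4]–[7]. Others design private distributed algorithms for aggregative games, tuning step sizes and communication so that the cumulative privacy budget is finite [8]–[10]. Those results concern different algorithms and adjacency relations, and they do not cover the dynamics considered here. Summing perturbations along nonexpansive updates, the standard repair mentioned above, is familiar from the stability analysis of gradient descent [11].

For quadratic regularizers we use a theorem of Meshulam [12], which builds on [13]. Bauschke and Tung [14] apply that theorem to polyhedra by passing to the affine hulls of faces, as we do. Our estimate in this case is a discrete relative of the Lipschitz property of polyhedral Skorokhod maps [15], [16].

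The closest work is [1], from which we take the game, the dynamics, the mechanism, and the adjacency relation.

### B. Theory

Let $P_\theta$ be the law of the observations under a private parameter $\theta$, and let $\Phi$ be the standard normal distribution function.

**Definition 1.** *Differential privacy:* A mechanism is $(\epsilon,\delta)$-differentially private if $P_{\theta'}(B)\le e^\epsilon P_\theta(B)+\delta$ for all events $B$ and all adjacent $\theta,\theta'$.

**Definition 2.** *Gaussian differential privacy [3]:* Two laws $P,Q$ are *$\mu$-close* if $P(B)\le\Phi(\Phi^{-1}(Q(B))+\mu)$ for all $B$, and likewise with $P$ and $Q$ exchanged. A mechanism is $\mu$-GDP if adjacent parameters give $\mu$-close laws.

All our mechanisms have the form
$$Y_t=F_t(\theta,Y_{<t})+\sigma_tZ_t,\qquad t=1,\dots,T,\tag{1}$$
where the $Z_t$ are independent standard Gaussian vectors.

**Proposition 1.** *Adaptive Gaussian composition [3]:* If $\|F_t(\theta,y)-F_t(\theta',y)\|_2\le\Delta_t$ for all $t$ and $y$, then $P_\theta$ and $P_{\theta'}$ are $\mu$-close with $\mu^2=\sum_t\Delta_t^2/\sigma_t^2$. A mechanism is $\mu$-GDP if and only if it is $(\epsilon,\delta_\mu(\epsilon))$-differentially private for all $\epsilon\ge0$, where
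$$\delta_\mu(\epsilon)=\Phi\left(\frac\mu2-\frac\epsilon\mu\right)-e^\epsilon\,\Phi\left(-\frac\mu2-\frac\epsilon\mu\right).$$

The next lemma reduces lower bounds to a deterministic calculation.

**Lemma 1.** *Small noise:* Fix $T$ and $\theta$, and take $\sigma_t=\sigma$. Define the noiseless history by $\bar y_t=F_t(\theta,\bar y_{<t})$, and suppose each $F_t$ agrees with a $C^1$ function near $(\theta,\bar y_{<t})$. Let $\theta+\sigma\omega$ be admissible for small $\sigma$, and put
$$j_t=\partial_\theta F_t(\theta,\bar y_{<t})\,\omega,\qquad J^2=\sum_t\|j_t\|_2^2.$$
If $J>0$, then for every $\epsilon\ge0$ there are events $B_\sigma$ such that
$$P_{\theta+\sigma\omega}(B_\sigma)-e^\epsilon P_\theta(B_\sigma)\to\delta_J(\epsilon)\quad\text{as }\sigma\to0.$$

*Proof.* Let $S=(J\sigma)^{-1}\sum_t\langle j_t,Y_t-F_t(\theta,Y_{<t})\rangle$. Under $\theta$, it is standard normal. Under $\theta+\sigma\omega$, fix the $Z_t$ and let $\sigma\to0$. By induction $Y_t\to\bar y_t$, so
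$$\sigma^{-1}\big(Y_t-F_t(\theta,Y_{<t})\big)\to j_t+Z_t.$$
Thus $S$ converges in law to $\mathcal N(J,1)$. Take $B_\sigma=\{S\ge\epsilon/J+J/2\}$. ∎

## III. The routing game

The game consists of:

- a directed graph whose edges $e$ have non-decreasing, $L_e$-Lipschitz costs $c_e:\mathbb R_+\to\mathbb R_+$;
- origin-destination pairs $i=1,\dots,I$, where pair $i$ has a set $\mathcal P_i$ of $n_i$ simple paths;
- populations $k=1,\dots,K$, with private mass vectors $\theta_k\in\mathbb R_+^I$.

Let $\mathcal P$ be the disjoint union of the $\mathcal P_i$, let $n=|\mathcal P|$, and let $M$ be the edge-path incidence matrix. We assume $\max_i n_i\ge2$. Population $k$ chooses $x_k$ in the product of simplices $X=\Delta^{\mathcal P_1}\times\dots\times\Delta^{\mathcal P_I}$.

For $\vartheta\in\mathbb R^I$ and $x\in\mathbb R^{\mathcal P}$, let $\vartheta\circ x$ be the vector whose $i$th block is $\vartheta_ix_{\mathcal P_i}$. The path flows and path costs are
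$$w=\sum_k\theta_k\circ x_k,\qquad \ell_p(w)=\sum_{e\in p}c_e\big((Mw)_e\big).$$

**Definition 3.** Parameters $\theta,\theta'$ are *adjacent* if they differ in only one population $k$, and $\|\theta_k-\theta_k'\|_\infty\le c$. In particular, $\|\theta-\theta'\|_1\le Ic$.

Let $\Lambda$ be the largest Euclidean norm of a column of $M^\top\operatorname{diag}(L_e)M$. For a vector $z$ with positive and negative parts $z_+,z_-$, define
$$N(z)=\big(\|z_+\|_1^2+\|z_-\|_1^2\big)^{1/2}.$$
This is a norm, because $(z+z')_\pm\le z_\pm+z'_\pm$, and $N(z)\le\|z\|_1$. If $\sum_pz_p=d\ge0$ and $\|z_-\|_1=\beta$, then $N(z)^2=\beta^2+(\beta+d)^2$, so
$$\sqrt2\,(\beta+d/2)\le N(z)\le\sqrt2\,\beta+d.\tag{2}$$

**Lemma 2.** For all path flows $w,w'$, we have $\|\ell(w')-\ell(w)\|_2\le\Lambda N(w'-w)$.

*Proof.* Put $z=w'-w$. Then $\ell(w')-\ell(w)=Bz$, where $B=M^\top\operatorname{diag}(s_e)M$ for some $s_e\in[0,L_e]$. The columns of $B$ are nonnegative and have norm at most $\Lambda$. Hence $\langle Bz_+,Bz_-\rangle\ge0$, and
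$$\|Bz\|_2^2\le\|Bz_+\|_2^2+\|Bz_-\|_2^2\le\Lambda^2N(z)^2.\qquad∎$$

### A. Nash equilibria and the potential function

The Nash equilibria minimize the convex potential
$$f(x)=\sum_e\int_0^{(Mw)_e}c_e(u)\,du,$$
whose gradient in $x_k$ is $\theta_k\circ\ell(w)$. As in [1], we measure convergence by $f(x)-f^\star$, where $f^\star$ is the minimum.

## IV. Stochastic mirror descent dynamics and their sensitivity

### A. Online learning model

In round $t=1,\dots,T$, the populations play $x_k^{(t)}$ and produce the flow $w^{(t)}$. The vector
$$\hat\ell^{(t)}=\ell(w^{(t)})+\sigma_tZ_t$$
is then published. The mechanism of [1] has $\sigma_t=\sigma$.

### B. Population dynamics

Population $k$ updates by
$$x_k^{(t+1)}=\arg\min_{x\in X}\ \eta_k^{(t)}\langle\theta_k\circ\hat\ell^{(t)},x\rangle+D_{\psi_k}(x,x_k^{(t)}),\tag{3}$$
where $D_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$. We call the pair $(\psi_k,x_k^{(1)})$ a *learning rule*. The rule and the rates $\eta_k^{(t)}\ge0$ do not depend on $\theta$. The observations therefore have the form (1).

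We allow every *regular* $\psi$, meaning $C^1$ and strongly convex on $X$, which is the class considered in [1]. *Projected gradient descent* is the case $\psi=\frac12\|x\|_2^2$. We also allow *Hedge*, for which $\psi=\sum_px_p\ln x_p$ and $x^{(1)}$ has positive entries. In all cases the update is continuous in the masses, the observation, and the previous iterate.

### C. Sensitivity analysis of the trajectory

Fix a learning rule and an arbitrary sequence $g=(g^{(1)},g^{(2)},\dots)$ in $\mathbb R^{\mathcal P}$. Run (3) with mass vector $\vartheta$, and with $g^{(t)}$ in place of $\eta^{(t)}\hat\ell^{(t)}$. Write $u^{(t)}(\vartheta;g)=\vartheta\circ x^{(t)}$ for the resulting flow.

**Definition 4.** The *gain* of the rule is
$$\Gamma=\sup_{t,\ g,\ \vartheta\ne\vartheta'}\frac{N\big(u^{(t)}(\vartheta';g)-u^{(t)}(\vartheta;g)\big)}{\|\vartheta'-\vartheta\|_1}\in[1,\infty].$$

The supremum places no bound on the length or the size of $g$. It can still be finite, because a change of mass rescales all the steps for a pair by the same factor.

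Call $\psi$ *decomposable* if it is a sum of functions of the individual blocks $x_{\mathcal P_i}$. The blocks then evolve separately, and by the triangle inequality $\Gamma$ is the largest of their gains. In Propositions 2–4 we may therefore work with one simplex $\Delta$ and a scalar mass $\vartheta>0$. The case $\vartheta=0$ follows by continuity.

For lower bounds we use the following observation. A regular $\psi$ has bounded gradient. Hence, when the masses are bounded away from zero, putting sufficiently large losses on the paths outside a face of $X$ forces the next iterate onto that face.

**Lemma 3.** Fix finitely many affine subspaces of a Euclidean space, and a point $y$. The images of $y$ under all finite compositions of the orthogonal projections onto these subspaces form a bounded set.

*Proof.* Meshulam [12, Theorem 2] proved that every infinite sequence generated by successively applying such projections is bounded. Suppose the set in question is unbounded. Projections are nonexpansive, so the corresponding set is unbounded for every starting point. Concatenating suitable compositions then gives an unbounded sequence, a contradiction. ∎

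**Proposition 2.** *Quadratic regularizers:* Every regular, decomposable, quadratic $\psi$ has finite gain. Projected gradient descent has $\Gamma=\sqrt5$.

*Proof.* On $\Delta$, write $D_\psi(x,y)=\frac12(x-y)^\top Q(x-y)$ with $Q$ positive definite. All projections $\Pi$ below are taken in this inner product. Put $s=1/\vartheta$ and $z_t(s)=sx^{(t)}$. The update becomes
$$z_1=sx^{(1)},\qquad z_{t+1}=\Pi_{s\Delta}\big(z_t-Q^{-1}g^{(t)}\big).$$
The mass now affects the update only through the constraint set.

For a face $H$ of $\Delta$, let $\pi_H(y)=A_Hy+b_H$ be the projection onto its affine hull. Let $C_H$ be the normal cone of $\Delta$ on the relative interior $\operatorname{ri}H$. The finitely many sets
$$\{(y,s):s>0,\ y\in s\operatorname{ri}H+C_H\}$$
are convex and partition the half-space $s>0$. On the set indexed by $H$, we have $\Pi_{s\Delta}(y)=A_Hy+sb_H$.

It follows by induction that $z_t$ is continuous and piecewise affine in $s$, with finitely many pieces. Outside a finite set of values of $s$, the derivatives $q_t=dz_t/ds$ satisfy
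$$q_1=x^{(1)},\qquad q_{t+1}=\pi_H(q_t)$$
for a face $H$ depending on $t$ and $s$. Since $u^{(t)}=\vartheta^2z_t(1/\vartheta)$,
$$\frac{du^{(t)}}{d\vartheta}=2x^{(t)}-q_t.\tag{4}$$
Lemma 3 bounds $q_t$ independently of $t$, $g$, and $s$. Integrating (4) shows that $\Gamma<\infty$.

Now let $Q$ be the identity. On $\Delta$, the map $\pi_H$ removes the mass outside $H$ and divides it equally among the coordinates of $H$. Thus $q_t\in\Delta$ for all $t$. The positive and negative parts of (4) have masses at most $2$ and $1$, so $\Gamma\le\sqrt5$.

For the reverse inequality, fix $\rho\in(1/2,1)$ and take $\vartheta$ near $1$. Use $g^{(1)}$ to force the iterate to the first vertex. Let $g^{(2)}=(2\rho,0,R,\dots,R)$ with $R$ large. Then $x^{(3)}=(1-\vartheta\rho,\vartheta\rho,0,\dots,0)$, and the derivative of $u^{(3)}$ at $\vartheta=1$ is $(1-2\rho,2\rho,0,\dots,0)$. Its $N$-norm tends to $\sqrt5$ as $\rho\to1$. ∎

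**Proposition 3.** *Hedge:* Let $m=1/\min_px_p^{(1)}$, so that $m=\max_in_i$ for the uniform initial point. Then
$$\frac{\ln(m-1)}{\sqrt8}\le\Gamma\le\frac{\ln m}{\sqrt8}+1.2.$$

*Proof.* Write $x=x^{(t)}$, so that $x_p\propto x_p^{(1)}\exp(-\vartheta\sum_{s<t}g_p^{(s)})$. Put $U_p=\ln(x_p^{(1)}/x_p)$, and let $\mathbb E$ denote the average over $p\sim x$. Differentiation gives
$$\frac{du_p^{(t)}}{d\vartheta}=x_p(1-U_p+\mathbb EU).$$
This vector has sum $1$ and negative mass $\beta=\mathbb E(U-\mathbb EU-1)_+$.

Let $V=\min(U,0)$. It takes values in $[-\ln m,0]$, so its standard deviation is at most $\frac12\ln m$. Hence $\mathbb E(V-\mathbb EV)_+\le\frac14\ln m$. The inequality $\ln r\le r/e$ gives $x_p(U_p-1)_+\le e^{-2}x_p^{(1)}$. Therefore
$$\beta\le\mathbb E(V-\mathbb EV)_++\mathbb E(U-1)_+\le\tfrac14\ln m+e^{-2}.$$
The upper bound follows from (2) and integration.

For the lower bound, take $p$ with $x_p^{(1)}=1/m$. At $\vartheta=1$, one step can reach any positive $x$. Choose $x_p=1/2$, with the other coordinates proportional to their initial values. On those other coordinates, $U-\mathbb EU=\frac12\ln(m-1)$. Thus $\beta\ge\frac14\ln(m-1)-\frac12$, and (2) applies. ∎

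**Proposition 4.** *Separable regularizers:* Let $\psi(x)=\sum_ph_p(x_p)$, where each $h_p$ is $a$-strongly convex on $[0,1]$ and has a $b$-Lipschitz derivative. With $\kappa=b/a$,
$$\Gamma\le1+\sqrt2\,\kappa^2(\max_in_i-1).$$

*Proof.* Put $v_p(\xi)=h_p'(\xi)-h_p'(0)$. The optimality conditions for a step from $x$ to $x^+$ are
$$v_p(x_p^+)=\big(v_p(x_p)-\vartheta g_p+\lambda\big)_+,$$
with a multiplier $\lambda$ independent of $p$. Let $x,x'$ be the iterates for masses $\vartheta<\vartheta'$, and set
$$r=1-\vartheta/\vartheta',\qquad d_p=v_p(x_p)-(1-r)v_p(x'_p).$$
The loss terms cancel in this combination. Since $A_+-A'_+$ lies between $0$ and $A-A'$, there is a number $s$, independent of $p$, such that
$$d_p^+\text{ lies between }0\text{ and }d_p+s.\tag{5}$$
Let $R(d)$ be the length of the smallest interval containing $0$ and all the $d_p$. We claim that $R(d)\le rb\kappa$ in every round.

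First consider any round in which $d\ge0$; the initial round is one of these. Then $v_p(x_p')-v_p(x_p)\le rv_p(x_p')\le rbx_p'$, so $x_p'-x_p\le r\kappa x_p'$ for every $p$. Summing this over the other coordinates gives $x_p-x_p'\le r\kappa(1-x_p')$. Consequently
$$d_p\le b(x_p-x_p')_++rbx_p'\le rb\kappa.$$

Next suppose that $d^+$ has a negative entry. It also has a positive entry, since some $p$ satisfies $x_p^+>0$ and $x_p^+\ge(x')_p^+$. By (5), the interval $[\min d+s,\max d+s]$ then contains $0$ and all entries of $d^+$. Thus $R(d^+)\le R(d)$, and the claim follows by induction.

Finally, $a(x_p-x_p')_+\le(d_p)_+\le rb\kappa$, and at most $n_i-1$ coordinates have $x_p>x_p'$. Hence
$$\|(\vartheta'x'-\vartheta x)_-\|_1\le\vartheta r\kappa^2(n_i-1)\le(\vartheta'-\vartheta)\kappa^2(n_i-1).$$
Now apply (2). ∎

The next result shows that decomposability is necessary. It also shows that no regular rule improves on projected gradient descent by more than a factor $\sqrt2$.

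**Proposition 5.** Every regular $\psi$ has $\Gamma\ge\sqrt{5/2}$. If it is not decomposable, then $\Gamma=\infty$.

*Proof.* Restrict $\psi$ to a one-dimensional face of $X$, along which two paths of a pair $i$ have shares $(1-\xi,\xi)$. Call the restriction $h$, and put $v(\xi)=h'(\xi)-h'(0)$. Exchanging the two paths replaces $v(\xi)$ by $v(1)-v(1-\xi)$, so we may assume $v(1/2)\ge v(1)/2$.

Give the other pairs mass $1$, and force the iterate to $\xi=0$. Then take a step confined to this face, in which the first path costs $v(1)$ more than the second. For $\vartheta_i\in\{1/2,1\}$, the new share solves $v(\xi)=\vartheta_iv(1)$. Thus $\xi\le1/2$ at mass $1/2$, and $\xi=1$ at mass $1$. One path flow falls by at least $1/4$ and the other rises by at least $3/4$. Dividing by the change of mass gives $\Gamma\ge\sqrt{5/2}$.

Now suppose $\Gamma<\infty$. The conjugate $\psi^*(y)=\max_{x\in X}\{\langle y,x\rangle-\psi(x)\}$ is $C^1$, and
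$$x^{(2)}=\nabla\psi^*\big(\nabla\psi(x^{(1)})-\vartheta\circ g^{(1)}\big).$$
Keep $\vartheta_j=1$ for $j\ne i$, and compare $\vartheta_i=0$ with $\vartheta_i=a$. Take $g^{(1)}_{\mathcal P_i}=z/a$, where $z$ and the other blocks of $g^{(1)}$ are arbitrary and fixed. The difference of the flows in a block $j\ne i$ does not depend on $a$, and its norm is at most $\Gamma a$. It is therefore zero.

Thus block $j$ of $\nabla\psi^*(y)$ depends only on block $j$ of $y$. So $\psi^*$ is a sum over blocks, and so is its conjugate $\psi$. ∎

We can now bound the sensitivity of the losses, including their dependence on the hidden iterates. From here on, $\Gamma$ is the largest gain among the populations.

**Theorem 1.** *Sensitivity of the loss function:* For all $\theta\neq\theta'$, all $t$, and every history $y$,
$$\|F_t(\theta,y)-F_t(\theta',y)\|_2\le\Gamma\Lambda\|\theta-\theta'\|_1.$$
For $t=1$, the factor $\Gamma$ can be omitted.

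*Proof.* Given $y$, population $k$ is driven by the same sequence $g^{(s)}=\eta_k^{(s)}y_s$ under both parameters. By Definition 4 and the triangle inequality, the total flows differ by at most $\Gamma\|\theta-\theta'\|_1$ in the norm $N$. At $t=1$ they differ by at most $\|\theta-\theta'\|_1$. Apply Lemma 2. ∎

## V. Differential privacy of the routing game

**Theorem 2.** Suppose $\Gamma<\infty$. For any learning rates, the laws of $(\hat\ell^{(1)},\dots,\hat\ell^{(T)})$ under $\theta$ and $\theta'$ are $\mu$-close with
$$\mu=\Lambda\|\theta-\theta'\|_1\Big(\sigma_1^{-2}+\Gamma^2\sum_{t=2}^T\sigma_t^{-2}\Big)^{1/2}.$$
In particular, for constant $\sigma$ the mechanism is $\mu$-GDP with
$$\mu=\frac{\Lambda Ic}{\sigma}\sqrt{1+\Gamma^2(T-1)},\tag{6}$$
and for every $\delta\in(0,1)$ it is $(\epsilon,\delta)$-differentially private with
$$\epsilon=\mu^2/2+\mu\sqrt{2\ln(1/\delta)}.$$
The hypothesis holds whenever each population uses a rule from Propositions 2–4. For projected gradient descent $\Gamma=\sqrt5$, and for Hedge $\Gamma\le(\ln m)/\sqrt8+1.2$.

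*Proof.* Combine Theorem 1 with Proposition 1. For the stated $\epsilon$, we have $\delta_\mu(\epsilon)\le\Phi(-\sqrt{2\ln(1/\delta)})\le\delta$. ∎

For comparison, [1, Theorem 2] asserts privacy with $\epsilon=\sum_t\epsilon_t$ and $\delta=\delta'+\sum_t\delta_t\exp(\sum_{s>t}\epsilon_s)$, whenever
$$\epsilon_t>\frac{cA_\ell A_x\sqrt{2\ln(1.25/\delta_t)}}{\sigma^2}\left[A_\Delta+A_\theta\frac{\max_k\eta_k^{(t)}\sqrt n\,(\ell_{\max}+a)}{\min_k\ell_{\psi_k}}\right].\tag{7}$$
Here $a>0$ is free and $1-\delta'=(1-2e^{-a^2/2\sigma^2})^{Tn}$. The constant $A_\ell$ is the Lipschitz constant of the path costs in the edge flows, $A_x$ is the operator norm of $M$, and $A_\Delta=\max_{x\in X}\|x\|$. The constants $A_\theta$ and $\ell_{\max}$ bound the masses and path costs, and $\ell_{\psi_k}$ is the strong convexity modulus of $\psi_k$.

The Gaussian mechanism used in [1] gives $\sigma$ where (7) has $\sigma^2$, and we read it that way in comparisons. For affine costs and Euclidean norms on the blocks, $\Lambda I\le A_\ell A_xA_\Delta$. Thus (6) replaces a factor $T$ by at most $\Gamma\sqrt T$. It also removes the learning rates, the bounds on masses and costs, and the term $\delta'$.

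### A. Optimality

**Theorem 3.** The constants in Theorem 2 are optimal in the following two senses.

(a) Fix any learning rule, with gain $\Gamma\le\infty$. Fix $0<C<\Gamma$ and $c,\sigma>0$. There are a game with one population using this rule, learning rates, and adjacent $\theta,\theta'$ such that, for all large $T$, the two laws are not $\mu$-close for $\mu=C\Lambda\|\theta-\theta'\|_1\sqrt T/\sigma$.

(b) Fix $T$, $I$, any positive learning rates, $\mu>0$, $\epsilon\ge0$, and $\delta<\delta_\mu(\epsilon)$. There are a game, an initial point, and $c,\sigma$ with $\Lambda Ic\sqrt{5T-4}/\sigma=\mu$, for which projected gradient descent is not $(\epsilon,\delta)$-differentially private.

*Proof.* Both parts use networks with two shared edges and no other costly edges. Each path consists of its own free route from its origin to one shared edge, that edge, and a free edge to its destination. Any assignment of the paths to the two shared edges can be realized in this way.

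(a) Choose $\tau,g,\theta,\theta'$ such that $z=u^{(\tau)}(\theta';g)-u^{(\tau)}(\theta;g)$ satisfies $N(z)>C\|\theta'-\theta\|_1$. Multiplying the masses by a constant and dividing $g$ by it preserves this inequality. We may therefore assume $\|\theta-\theta'\|_\infty=c$.

Assign the paths with $z_p\ge0$ to one shared edge and the rest to the other. Give an edge used by $r\ge1$ paths the cost $u/\sqrt r$. Then $\Lambda=1$, and the flow change $z$ changes the path costs by $N(z)q$ for a unit vector $q$. Use learning rate $1$ before round $\tau$, and $0$ from then on. Let
$$S=\frac1{\sigma\sqrt{T-\tau+1}}\sum_{t=\tau}^T\langle q,\hat\ell^{(t)}\rangle.$$

Given the first $\tau-1$ observations $y$, the statistic $S$ is Gaussian with variance $1$ and a mean continuous in $y$. At $y=(g^{(1)},\dots,g^{(\tau-1)})$, the two means differ by $N(z)\sqrt{T-\tau+1}/\sigma$. This exceeds $\mu$ for large $T$. Hence there are a ball $U$ around this history and numbers $a'>a+\mu$ such that, on $U$, the mean is at most $a$ under $\theta$ and at least $a'$ under $\theta'$.

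The ball has some probability $p_0>0$ under $\theta'$. If the laws were $\mu$-close, the event $\{y\in U,\ S\ge r\}$ would give
$$p_0\,\Phi(a'-r)\le\Phi(a+\mu-r).$$
This fails as $r\to\infty$.

(b) Give each pair one path through each shared edge. Fix $\rho\in(1/2,1)$, put $L=1/(I\eta^{(1)})$, and use the edge costs $Lu+LI(2\rho-1)$ and $Lu$. Then $\Lambda=L\sqrt I$. Take one population with $\theta=(1,\dots,1)$, starting from $(1,0)$ in every block.

Without noise, the first step reaches $(1-\rho,\rho)$ in every block. The costs are then equal, so the iterates stay there. This point is interior, so each $F_t$ is smooth near the noiseless history. With that history fixed and all masses equal to $\vartheta$ near $1$, the shares in rounds $t\ge2$ are $(1-\vartheta\rho,\vartheta\rho)$. For $\omega=\nu(1,\dots,1)$, this gives
$$J=\nu\Lambda I\sqrt{1+(T-1)\big((1-2\rho)^2+4\rho^2\big)}.$$
Set $\nu=\mu/(\Lambda I\sqrt{5T-4})$ and $c=\nu\sigma$. As $\rho\to1$ we have $J\to\mu$, so $\delta_J(\epsilon)>\delta$ for some $\rho$. Apply Lemma 1. ∎

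### B. Rules with infinite gain

The following examples show what can happen without the hypothesis of Theorem 2.

**Proposition 6.** (a) The assertion (7) fails for a regular quadratic $\psi$ with learning rates proportional to $t^{-1/4}$. This happens at noise level $1$, where both readings of (7) agree.

(b) There is a game on three parallel edges, with a regular $C^2$ regularizer and a constant learning rate, in which the quantity $J$ of Lemma 1 grows exponentially in $T$. In particular, decomposability alone does not imply finite gain.

*Proof.* (a) Take one population and two disjoint pairs, each with two parallel edges. The first pair has constant costs $1$ and $0$. Both edges of the second have cost $u$. Write
$$x=(\tfrac12+\xi,\tfrac12-\xi;\ \tfrac12+\zeta,\tfrac12-\zeta),\qquad\psi=\xi^2+\xi\zeta+\zeta^2.$$
Start at $\xi=\zeta=0$, with $\theta=(0,1)$ and $\eta^{(t)}=t^{-1/4}$. The noiseless trajectory is stationary and interior, so Lemma 1 applies.

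Fix the noiseless history, and give the first pair a small mass $\vartheta$. With $S_t=\sum_{s<t}s^{-1/4}\ge(t-1)^{3/4}$, the iterate in round $t$ satisfies
$$2\xi+\zeta=-\vartheta S_t,\qquad\xi+2\zeta=0.$$
Thus $\zeta=\vartheta S_t/3$. For $\omega=(\nu,0)$ we obtain $\|j_t\|_2=\sqrt2\,\nu S_t/3$, and so $J\ge\nu(T-1)^{5/4}/4$. Choose $\nu=1/(T\ln T)$ and $c=\nu\sigma$. Then $\delta_J(1)\to1$ as $T\to\infty$.

Now multiply the costs and observations by $1/\sigma$, and the learning rates by $\sigma$. Privacy is unchanged, and the noise level becomes $1$. Apply (7) to this rescaled game, with $a=1/\sigma$ and $\delta_t=T^{-2}$. The bracket is $O(1)$ and $cA_\ell=O(\nu)$, uniformly in $T$ and small $\sigma$. So (7) allows
$$\epsilon=O\big((\ln T)^{-1/2}\big),\qquad\delta=O(1/T)+\delta',$$
where $\delta'\to0$ as $\sigma\to0$. For a large fixed $T$ and all small $\sigma$, it therefore asserts $(1,1/2)$-differential privacy. This contradicts Lemma 1.

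(b) Use the edge costs $12u$, $12u$, and $11/4$, with mass $1$ and learning rate $1$. In the coordinates $(x_1,x_2)$, let
$$\psi=\tfrac12(x_1^2+x_2^2)+(x_1-2x_2)_+^3+(x_2-2x_1)_+^3.$$
A step with mass $\vartheta$ and observation $y$ moves $(s,0)$ to $(0,s')$, where $s,s'\in(0,1)$, provided that
$$s'+3s'^2=-6s^2+\vartheta(y_3-y_2),$$
$$\vartheta(y_1-y_3)-6s'^2-s-3s^2>0.$$
These are the optimality conditions. At $s=s'=1/2$, $\vartheta=1$, and $y=(6,0,11/4)$, the equation holds and the second expression equals $1/2$.

By symmetry, the noiseless trajectory from $(1/2,0)$ alternates between $(1/2,0)$ and $(0,1/2)$. The implicit function theorem shows that each $F_t$ is $C^1$ near this trajectory. Differentiating in $\vartheta$ with the history fixed gives $4\dot s_{t+1}=-6\dot s_t+11/4$, with $\dot s_1=0$. Hence
$$\dot s_t=\tfrac{11}{40}\big(1-(-\tfrac32)^{t-1}\big).$$
For $\omega=1$, we obtain $J\ge12|\frac12+\dot s_T|\ge3(3/2)^{T-1}-10$. The gain is infinite by Theorem 1. ∎

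Algorithm 1 of [1] includes a round $0$ whose observation is not listed in its privacy theorem. Under that convention, Theorem 2 holds with $T+1$ in place of $T$. The counterexample in (a) also persists if round $0$ has a sufficiently small learning rate. Indeed, as this rate tends to zero, the densities of the remaining observations converge pointwise to those above, and hence in total variation.

### C. Privacy and convergence

With Theorem 2, running more rounds at a fixed privacy level no longer worsens the accuracy guarantee.

**Proposition 7.** (a) Suppose the masses are at most $A_\theta$ and the path costs are at most $\ell_{\max}$. Let $\sigma=\sqrt{5T}\Lambda Ic/\mu$. With a suitable common learning rate, projected gradient descent is $\mu$-GDP, and its average iterate $\bar x$ satisfies
$$\mathbb Ef(\bar x)-f^\star\le KA_\theta\sqrt{2In}\left(\frac{\ell_{\max}}{\sqrt T}+\frac{\sqrt5\,\Lambda Ic}{\mu}\right).$$

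(b) For any $\Lambda,c,\mu>0$, there are two games on the same three-edge network with the following property. Use the same deterministic noise levels $\sigma_t$ in both, and the same arbitrary procedure to choose an allocation $x$ from the masses and observations. If the observations are $\mu$-GDP, then in one of the games, at unit masses, $\mathbb Ef(x)-f^\star\ge\Lambda c/(5\mu)$.

*Proof.* (a) Privacy follows from (6). The joint update is projected stochastic gradient descent on $f$. The squared diameter of $X^K$ is at most $D^2=2KI$. The stochastic gradients are unbiased, with second moment at most $G^2=KnA_\theta^2(\ell_{\max}^2+\sigma^2)$. Under these conditions, the rate $\eta=D/(G\sqrt T)$ gives $\mathbb Ef(\bar x)-f^\star\le DG/\sqrt T$ [17]. Substitute the value of $\sigma$.

(b) Take one population. The first pair has a single edge, with cost $\Lambda u$. The second has two parallel edges, with constant costs $(h,0)$ in one game and $(0,h)$ in the other, where $h=\Lambda c/\mu$.

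Privacy of the observations on the first edge requires $\Lambda c(\sum_t\sigma_t^{-2})^{1/2}\le\mu$. The observations in the two games are therefore Gaussian vectors at Mahalanobis distance at most $\sqrt2$. Their total variation distance is at most $2\Phi(1/\sqrt2)-1<3/5$. So the expected shares placed on the edge of cost $h$, summed over the two games, exceed $2/5$. The potential gap is $h$ times this share. ∎

Thus $c/\mu$ is the optimal worst-case order of the error for this mechanism, up to constants of the network. The calibration (7) requires $\sigma$ of order at least $cT/\epsilon$. With that noise level, the convergence bound used in (a) gives only order $\sqrt{c/\epsilon}$ at the best horizon.

## VI. Numerical example

Consider two parallel edges with cost $u$, so that $\Lambda=I=1$. Let the populations use projected gradient descent, and take $c=10^{-4}$, $\sigma=0.1$, and $\delta=10^{-6}$.

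The table evaluates the two formulas. For (7) we report only the lower estimate $(cT/\sigma)\sqrt{2\ln(1.25/\delta)}$, which drops the learning-rate term and allows $\delta_t=\delta$ in every round.

| $T$ | $\epsilon$ from (7), at least | $\epsilon$ from Theorem 2, at most |
|---|---|---|
| $10^2$ | $0.529$ | $0.118$ |
| $10^4$ | $52.9$ | $1.21$ |
| $10^6$ | $5298$ | $14.3$ |

The last column holds for any number of populations, any masses, and any learning rates.

## VII. Conclusion

We determined how the worst-case privacy of mirror descent dynamics in routing games depends on the horizon and on the learning rule. The Gaussian privacy parameter grows as $\sqrt T$, uniformly over games and learning rates, exactly when the gain is finite. In that case the gain is the optimal constant.

We computed the gain exactly for projected gradient descent and up to an additive constant for Hedge, and we identified the quadratic regularizers for which it is finite. We do not know whether the bound for separable regularizers is sharp, or how to describe all decomposable regularizers of finite gain.
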